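\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Kcal}{{\cal K}}
\newcommand{\Fcal}{{\cal F}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\AAR}{\mathrm{AAR}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Loss}{Loss}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Weighted Identity for Kernel Ridge Regression and the Minimax Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We extend the identity of Zhdanov and Kalnishkan for kernel ridge
regression to a family of identities with one free weight per signal.
The best choice of weights determines, up to an absolute constant, the
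minimax square-loss regret on every given sequence of signals, for
every kernel and every ridge, including zero. We also find the exact
leading term of the on-line minimax regret against a ball in the space
of any bounded kernel, and show that the factor 4 in the bound for
clipped ridge regression is optimal.
\end{abstract}

\section{Introduction}

Kernel ridge regression can be fitted to a whole sample or refitted
after each example. Zhdanov and Kalnishkan \cite{ZK} proved that a
weighted sum of its squared errors in the second, on-line, mode equals
the regularised loss of the best regressor in hindsight; the linear case
is implicit in \cite{AW}. For outcomes in $[-Y,Y]$ they deduced that the
regret of clipped ridge regression is at most $4Y^2\ln\det(I+K/a)$,
where $K$ is the kernel matrix and $a$ is the ridge. Aggregating
algorithm regression (AAR, or the Vovk--Azoury--Warmuth predictor)
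satisfies this bound without the factor 4; see \cite{Vovk,AW,GKV}.

This paper embeds the identity in a family indexed by weights on the
signals. Zero weights give the identity of \cite{ZK}, and another choice
gives the identity behind the fixed-design predictor of \cite{BKMTW}.
The algebra of the extension is elementary. Our main result is that the
family yields the right regret bound on every sequence of signals: no
learner, even one that knows the signals in advance, can improve on it
by more than an absolute constant factor. The bound with zero weights,
by contrast, can be too large by a factor of order $T$, the number of
examples. We also show that if the kernel is bounded by $c^2$, then no
learner improves on the bound of AAR by more than a fraction $5c^2/a$,
whatever the signals and their number.

We derive three corollaries. Corollary~\ref{cor_compact} describes the
bounded kernels for which the bound of AAR with a fixed ridge is
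asymptotically exact; they include all continuous kernels on compact
domains. Corollary~\ref{cor_ball} gives the minimax regret against a
ball, with the exact leading constant, for every bounded kernel.
Corollary~\ref{cor_clipped} answers two questions left open in
\cite{ZK}. It shows that the bound $4Y^2n\ln T+O(1)$ for clipped ridge
regression in $\R^n$ is attained on bounded signals, and it compares
ridge regression with AAR with sharp constants. The example in
\cite[Theorem~3]{Vovk} needs unbounded signals.

The closest earlier lower bound is that of Baby, Hasson, and Wang
\cite{BHW}. They obtain $\ln\det(I+K/a)+2\ln(1-1/T)$ for
$Y^2=2(1+c^2/a)\ln T$, which leaves a gap of a factor of order $\ln T$
to the upper bound. In $\R^n$, lower bounds with the leading term
$Y^2n\ln T$ are proved for specially chosen signals in
\cite{Vovk,TW,GGHS}. For signals known in advance and zero ridge,
\cite{BKMTW} finds the minimax regret exactly under a compatibility
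condition on the signals, while \cite{GGHS} proves the upper bound
$Y^2n(\ln(1+T/n)+1)$ for all signals. The idea of regularising with
future signals comes from these two papers; see also \cite{QRZ}. For
balls, \cite{VovkRKHS} treats the worst bounded kernel, and
\cite{RS,JGR,ZGGR} give rates, but not exact constants, under entropy,
capacity, or smoothness assumptions. A counterpart of
Corollary~\ref{cor_ball} for the Gaussian logarithmic loss, up to
constant factors, appears in \cite{Mourtada}.

Section~\ref{sect_prelim} fixes the notation.
Section~\ref{sect_identity} states the identity and the theorem on its
optimality, and Section~\ref{sect_cor} derives the corollaries. The
identity and the upper bounds are proved in Section~\ref{sect_proof} and
the lower bounds in Section~\ref{sect_lower}. Appendix~A collects some
standard facts about determinants.

\section{Kernel Ridge Regression and the Minimax Regret}
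\label{sect_prelim}

\subsection{Kernels}

Let $\Kcal$ be a kernel, i.e., a symmetric positive-semidefinite
function, on a set $X$, and let $\Fcal$ be its reproducing kernel
Hilbert space. Put $\phi(x)=\Kcal(x,\cdot)$, so that
$f(x)=\langle f,\phi(x)\rangle$ for $f\in\Fcal$.

Take {\em signals} $\x=(x_1,\ldots,x_T)\in X^T$ with the kernel matrix
$K=(\Kcal(x_s,x_t))$. We identify the span of the vectors
$\phi_t=\phi(x_t)$ isometrically with $\R^n$ and leave aside the trivial
case $n=0$. A prime denotes transposition. The matrix
$S=\sum_{t=1}^T\phi_t\phi_t'$ is positive-definite and has the same
non-zero eigenvalues as $K$. Put
\[
\Gamma_a=\ln\det(I+K/a)\quad(a>0),\qquad
D_a=\tr\bigl(S(aI+S)^{-1}\bigr)\quad(a\ge0).
\]
The {\em effective dimension} $D_a$ satisfies $D_a\le D_0=n$ and, for
$a>0$, $D_a\le\Gamma_a$.

We shall use the standard formulae for a rank-one update. If $A$ is
positive-definite, $A_+=A+\psi\psi'$, and $h=\psi'A_+^{-1}\psi$, then
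\begin{equation}
\label{eq_update}
\begin{gathered}
1-h=\frac1{1+\psi'A^{-1}\psi}=\frac{\det A}{\det A_+},\qquad
A_+^{-1}\psi=(1-h)A^{-1}\psi,\\
A^{-1}-A_+^{-1}=\frac{A_+^{-1}\psi\psi'A_+^{-1}}{1-h}.
\end{gathered}
\end{equation}

\subsection{Batch Loss and On-line Regret}

Given {\em outcomes} $\y=(y_1,\ldots,y_T)'\in\R^T$, put
$\Loss(f)=\sum_t(f(x_t)-y_t)^2$ and $b_t=\sum_{s\le t}y_s\phi_s$.
Projecting $f$ on the span of the $\phi_t$ preserves $\Loss(f)$ and does
not increase the norm. Completing the square therefore gives, for
$a\ge0$,
\begin{equation}
\label{eq_M}
M_a:=\min_{f\in\Fcal}\bigl(\Loss(f)+a\|f\|^2\bigr)
=\sum_{t=1}^Ty_t^2-b_T'(aI+S)^{-1}b_T.
\end{equation}
For $a>0$ this equals $a\y'(K+aI)^{-1}\y$.

On step $t$ an on-line {\em learner} reads $x_t$, outputs a prediction
$\hat y_t$, and then reads $y_t$. Its loss is
$\Loss=\sum_t(\hat y_t-y_t)^2$. For a bound $Y>0$ the {\em minimax
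regret on} $\x$ is
\[
V_a=V_a(\x)=\inf_{\text{learners}}\ \sup_{\y\in[-Y,Y]^T}(\Loss-M_a).
\]
Here the learner may depend on $\x$, so a lower bound on $V_a$ applies
also to learners that do not see the signals in advance. Taking $\y=0$
shows that $V_a\ge0$.

To {\em clip} a prediction $p$ is to replace it by the nearest point
$\bar p$ of $[-Y,Y]$. With $v_+=\max(v,0)$, for $|y|\le Y$ we have
\begin{equation}
\label{eq_clip}
(\bar p-y)^2\le(p-y)^2-(|p|-Y)_+^2.
\end{equation}

\section{The Identity and Its Optimality}
\label{sect_identity}

Take $a\ge0$ and weights $w=(w_1,\ldots,w_T)\in[0,1)^T$, and put
\[
A_t=aI+\sum_{s\le t}\phi_s\phi_s'+\sum_{s>t}w_s\phi_s\phi_s',
\qquad t=0,1,\ldots,T.
\]
We call $w$ {\em admissible} if $A_0$ is non-singular; for $a>0$ all
weights are admissible. The vector $A_{t-1}^{-1}b_{t-1}$ is the ridge
regression fit to the first $t-1$ examples together with the remaining
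signals, each $x_s$, $s\ge t$, being given the outcome 0 and the weight
$w_s$. Define two predictions and three coefficients:
\begin{gather*}
\gamma_t=(1-w_t)\phi_t'A_{t-1}^{-1}b_{t-1},\qquad
p_t=\phi_t'A_t^{-1}b_{t-1},\\
q_t=\frac{w_t}{1-w_t},\qquad h_t=\phi_t'A_t^{-1}\phi_t,\qquad
\rho_t=1+q_t-h_t.
\end{gather*}
The coefficients do not depend on the outcomes.

\begin{theorem}
\label{th_identity}
For every kernel, every sample, every $a\ge0$, and all admissible
weights we have $\rho_t>0$, $p_t=\rho_t\gamma_t$, and
\begin{align}
\label{eq_identity}
\sum_{t=1}^T\rho_t(\gamma_t-y_t)^2&=M_a+\sum_{t=1}^Tq_ty_t^2,\\
\label{eq_identity_p}
\sum_{t=1}^T(p_t-y_t)^2&=M_a+\sum_{t=1}^Th_ty_t^2
+\sum_{t=1}^T\left(1-\frac1{\rho_t}\right)p_t^2.
\end{align}
\end{theorem}

For $w=0$, $\gamma_t$ is the prediction of on-line ridge regression and
$p_t$ is that of AAR. In this case $\rho_t=1/(1+d_t/a)$, where
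$d_t=a\phi_t'A_{t-1}^{-1}\phi_t$ is the predictive variance, and
(\ref{eq_identity}) is Theorem~1 of \cite{ZK}. Since $h_t$ involves only
the weights $w_{t+1},\ldots,w_T$, one can also solve the equations
$q_t=h_t$ backwards in time. Then all $\rho_t$ equal 1, and for $a=0$ we
get the recursion and the regret formula of \cite{BKMTW}.

We shall choose the weights by solving the convex problem
\begin{equation}
\label{eq_J}
J_a=\min_{w\text{ admissible}}\left(
\ln\frac{\det(aI+S)}{\det\left(aI+\sum_tw_t\phi_t\phi_t'\right)}
+\sum_{t=1}^T\frac{w_t}{1-w_t}\right).
\end{equation}
The minimum is attained, because both terms are non-negative and
continuous, and their sum tends to infinity as $\max_tw_t\to1$ or
$\det A_0\to0$. For $a>0$ the ratio of determinants equals
$\det(aI+K)/\det(aI+\diag(w)K)$, and $w=0$ gives $J_a\le\Gamma_a$.

\begin{theorem}
\label{th_main}
Take any kernel, any signals $x_1,\ldots,x_T$, any $a\ge0$, and $Y>0$.
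\begin{enumerate}
\item We have
\[
\frac1{120}Y^2J_a\le V_a\le Y^2J_a.
\]
The upper bound is achieved by the clipped predictions $\bar p_t$ with
the weights that attain the minimum in (\ref{eq_J}).
\item If $a>0$ and $\Kcal(x_t,x_t)\le c^2$ for all $t$, then
\[
\left(1-\frac{5c^2}a\right)Y^2\Gamma_a\le V_a\le Y^2J_a\le Y^2\Gamma_a.
\]
\item We have
$V_a\ge Y^2\bigl(J_a-D_a\ln(15+J_a/D_a)-16D_a\bigr)$.
\end{enumerate}
\end{theorem}

Part~1 makes no assumption on the kernel or the signals. We have not
tried to optimise its constant. Parts~2 and~3 show that
$V_a/(Y^2J_a)\to1$ whenever $c^2/a\to0$ or $J_a/D_a\to\infty$, uniformly
in all other parameters. The order $c^2/a$ of the error in Part~2 is
right already for $T=1$, where $V_a=Y^2u/(1+u)$ and $\Gamma_a=\ln(1+u)$
with $u=\Kcal(x_1,x_1)/a$.

Note that $J_a$ is symmetric in the signals. Rearranging the signals can
thus change the minimax regret only by a bounded factor.

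\subsection{The Case of Zero Ridge}

As $a\to0$, $\Gamma_a$ tends to infinity but $J_a$ stays bounded.
Indeed, equal weights with $q_t=n/T$ give
\begin{equation}
\label{eq_uniform}
J_a\le n\ln(1+T/n)+n
\end{equation}
for all $a\ge0$, which is the bound of \cite{GGHS}. So $J_a$ never
exceeds either $\Gamma_a$ or the right-hand side of (\ref{eq_uniform}),
and it can be much smaller than both. For the linear kernel on $\R$ and
$x_t=2^t$, taking $w_T=1/2$ and all other weights zero gives
$J_a\le\ln(8/3)+1<2$ for all $a$ and $T$, whereas $\Gamma_1\ge T\ln4$.

For constant signals we have $J_0=\ln T+O(1)$, and Part~3 gives
$V_0\ge Y^2(\ln T-\ln\ln T-O(1))$. By \cite{TW} the true value is
$Y^2(\ln T-\ln\ln T+o(1))$, so the logarithmic term in Part~3 is
necessary.

The learner in Part~1 uses the collection of signals, though not their
order, in advance. Some such knowledge is needed: \cite{CQRZ} shows that
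for $a=0$ and $n\ge2$ a learner that sees the signals only one by one
cannot guarantee sublinear regret. The corollaries below concern
learners with $w=0$, which need no advance knowledge of the signals.

\section{Corollaries}
\label{sect_cor}

Besides the two theorems we shall use the known bound for AAR. For $w=0$
and $a>0$ we have $\rho_t=1-h_t\le1$, and
$\Gamma_a=-\sum_t\ln(1-h_t)$ by (\ref{eq_update}). Hence
(\ref{eq_identity_p}) shows that the loss of clipped AAR satisfies
\begin{equation}
\label{eq_AAR}
\Loss^\AAR-M_a\le Y^2\sum_{t=1}^Th_t\le Y^2\Gamma_a.
\end{equation}

\subsection{An Asymptotic Comparison for a Fixed Ridge}

\begin{corollary}
\label{cor_compact}
Let $\Kcal(x,x)\le c^2$ on $X$ and let $a,Y>0$. The following are
equivalent:
\begin{enumerate}
\item the set $\phi(X)$ is totally bounded in $\Fcal$;
\item for every $\varepsilon\in(0,1)$ there is $C$ such that
$V_a(\x)\ge(1-\varepsilon)Y^2\Gamma_a(\x)-C$ for all finite sequences of
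signals $\x$.
\end{enumerate}
In particular, for a continuous kernel on a compact metric space,
$V_a/(Y^2\Gamma_a)\to1$ along any sequences of signals with
$\Gamma_a\to\infty$.
\end{corollary}

\begin{proof}
Assume statement 1 and put $\delta=\varepsilon/5$. There is an
orthogonal projection $P$ of finite rank $k$ such that
$\|\phi(x)-P\phi(x)\|^2\le a\delta/2$ on $X$. Let
$\lambda=2c^2/(a\delta)$ and consider the kernel
\[
\widetilde\Kcal(u,v)=\langle\phi(u),(I+\lambda P)^{-1}\phi(v)\rangle.
\]
We have $\widetilde\Kcal(x,x)\le c^2/\lambda+a\delta/2=a\delta$. Since
$\widetilde K\preceq K$, passing to $\widetilde\Kcal$ can only increase
$M_a=a\y'(K+aI)^{-1}\y$, and so $V_a\ge\widetilde V_a$. Computing
determinants on the span of the $\phi_t$ and the range of $P$, we get
\[
\widetilde\Gamma_a=\ln\det(I+\lambda P+S/a)-\ln\det(I+\lambda P)
\ge\Gamma_a-k\ln(1+\lambda).
\]
Part~2 of Theorem~\ref{th_main} for $\widetilde\Kcal$ gives statement 2.

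Now let $\phi(X)$ be not totally bounded. As it is bounded, there is
$r>0$ such that no finite-dimensional subspace is within the distance
$r$ of all its points. Choose $x_1,x_2,\ldots$ so that each $\phi_t$ is
at least $r$ away from the span of the previous ones. For $w=0$ we get
$\phi_t'A_{t-1}^{-1}\phi_t\ge r^2/a$ and thus
$h_t\ge h:=r^2/(a+r^2)$. Therefore $\Gamma_a\to\infty$. The function
$-v/\ln(1-v)$ decreases on $(0,1)$, so (\ref{eq_AAR}) gives
$V_a/(Y^2\Gamma_a)\le-h/\ln(1-h)<1$, and statement 2 fails.

For a continuous kernel the map $\phi$ is continuous, and so $\phi(X)$
is compact whenever $X$ is.
\end{proof}

\subsection{The Minimax Regret against a Ball}

Now let the signals be unknown in advance. For $U>0$ put
\begin{align*}
W_T&=\inf_{\text{learners}}\ \sup_{\x\in X^T,\ \y\in[-Y,Y]^T}
\Bigl(\Loss-\inf_{\|f\|\le U}\Loss(f)\Bigr),\\
\Psi_T&=\inf_{a>0}\Bigl(aU^2+Y^2\sup_{\x\in X^T}\Gamma_a(\x)\Bigr).
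\end{align*}
By (\ref{eq_AAR}), $\Psi_T$ is the usual guarantee of AAR with a tuned
ridge.

\begin{corollary}
\label{cor_ball}
For every non-zero kernel with $\Kcal(x,x)\le c^2$ on $X$ and all
$T$, $U$, and $Y$ we have
\[
\Psi_T-14\sqrt{(Y^2+c^2U^2)\Psi_T}\le W_T\le\Psi_T.
\]
In particular, $W_T/\Psi_T\to1$ as $T\to\infty$.
\end{corollary}

\begin{proof}
The upper bound follows from (\ref{eq_AAR}). Repeating one signal with
$\Kcal(x,x)>0$ shows that $\Psi_T\to\infty$. It remains to prove the
lower bound. Dividing the outcomes by $Y$ and multiplying the kernel by
$U^2/Y^2$, we may assume $U=Y=1$.

For a finitely supported probability measure $\nu$ on $X$ let
$\Sigma_\nu=\sum_x\nu(x)\phi(x)\phi(x)'$, and put
\begin{equation}
\label{eq_G}
G(a)=\sup_\nu\ln\det\left(I+\frac Ta\Sigma_\nu\right).
\end{equation}
By Lemma~\ref{lem_design} in Appendix~A,
$(1-c^2/a)G(a)\le\sup_\x\Gamma_a\le G(a)$. Part~2 of
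Theorem~\ref{th_main} and $V_a\ge0$ imply that every learner has
\begin{equation}
\label{eq_G_lower}
\sup_{\x,\y}(\Loss-M_a)\ge(1-6c^2/a)G(a).
\end{equation}
The function $a+G(a)$ is continuous and tends to infinity at both ends
of $(0,\infty)$. Let it attain its minimum $\Psi\ge\Psi_T$ at $a_0$.
Write $g$ for minus the derivative of $G$. Then $g(a_0)=1$, and
Lemma~\ref{lem_design} gives
\begin{equation}
\label{eq_slope}
a_0^2/a^2\le g(a)\le a_0/a\qquad\text{for }a\ge a_0.
\end{equation}

Put $\Delta=\sqrt{12(1+c^2)\Psi}$. We shall prove that
$W_T\ge\Psi-4\Delta$. This suffices, because $W_T\ge0$,
$4\sqrt{12}<14$, and $(v-C\sqrt v)_+$ is non-decreasing in $v$ for any
$C>0$. We may assume $4\Delta<\Psi$. Let
\[
a_1=a_0+\Delta,\qquad a_2=a_0+2\Delta,\qquad \eta=6c^2\Psi/a_1+3.
\]
Since $a_1\le2\Psi$, we have $\eta\le\Delta^2/(2a_1)\le\Delta/2$.

Take any learner and clip its predictions; let $W$ be its worst-case
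regret against the unit ball. Add two more learners, clipped AAR with
the ridges $a_0$ and $a_2$. For outcomes and predictions in $[-1,1]$ the
Aggregating Algorithm \cite{Vovk} merges $N$ learners into one whose
loss exceeds that of each of them by at most $2\ln N$. Apply
(\ref{eq_G_lower}) with $a=a_1$ to the merger of our three learners. As
$G(a_1)\le\Psi$ and $2\ln3<3$, there are a sample and $f\in\Fcal$ such
that each of the three satisfies
\begin{equation}
\label{eq_three}
\Loss-\Loss(f)\ge a_1\|f\|^2+G(a_1)-\eta.
\end{equation}

The two copies of AAR confine the norm of $f$. For AAR with the ridge
$a_i$ the left-hand side of (\ref{eq_three}) is at most
$a_i\|f\|^2+G(a_i)$. For $i=0$ this and (\ref{eq_slope}) give
\[
\Delta\|f\|^2\le\int_{a_0}^{a_1}\frac{a_0}a\,da+\eta
\le\Delta-\frac{\Delta^2}{2a_1}+\eta\le\Delta,
\]
so $f$ lies in the unit ball. For $i=2$ they give
\[
\Delta\|f\|^2\ge\int_{a_1}^{a_2}\frac{a_0^2}{a^2}\,da-\eta
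\ge\frac{a_0^2\Delta}{a_1a_2}-\frac{\Delta^2}{2a_1},
\]
so $a_1\|f\|^2\ge a_0^2/a_2-\Delta/2\ge a_0-5\Delta/2$. Finally, apply
(\ref{eq_three}) to the first learner and use $G(a_1)\ge\Psi-a_1$:
\[
W\ge(a_0-5\Delta/2)+(\Psi-a_0-\Delta)-\Delta/2=\Psi-4\Delta.\qedhere
\]
\end{proof}

The proof also shows that $W_T\sim\min_a(aU^2+Y^2G(a))$, and $G$ can
often be computed. As an example, take the periodic Sobolev space of
smoothness $r>m/2$ on $[0,1]^m$, with
\[
\Kcal(u,v)=\sum_{j\in\mathbb Z^m}\mu_je^{2\pi ij'(u-v)},\qquad
\mu_j=(1+4\pi^2\|j\|^2)^{-r}.
\]
In the orthonormal Fourier basis of the complexified space, every
$\Sigma_\nu$ has the diagonal entries $\mu_j$. Hadamard's inequality
gives $G(a)\le\sum_j\ln(1+T\mu_j/a)$. If $\nu$ is uniform on the
periodic grid with the step $1/N$, the principal submatrix of
$\Sigma_\nu$ indexed by $\|j\|_\infty<N/2$ is diagonal. The determinant
of $I+T\Sigma_\nu/a$ is at least any of its principal minors, so letting
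$N\to\infty$ shows that equality holds.

Put $\beta=m/(2r)$ and let $\omega_m$ be the volume of the unit ball in
$\R^m$. The number $N(v)$ of $\mu_j$ exceeding $v$ is asymptotic to
$\omega_m(2\pi)^{-m}v^{-\beta}$ as $v\to0$. Hence, as $z\to\infty$,
\[
\sum_j\ln(1+z\mu_j)=\int_0^\infty\frac{zN(v)}{1+zv}\,dv\sim Qz^\beta,
\qquad Q=\frac{\pi\omega_m}{(2\pi)^m\sin\pi\beta}.
\]
Values of $a$ for which $T/a$ stays bounded give $aU^2$ of order at
least $T$ and are irrelevant to the minimum. Minimising
$aU^2+Y^2Q(T/a)^\beta$, we obtain
\[
W_T\sim\left(1+\frac1\beta\right)(\beta QY^2)^{\frac1{1+\beta}}
(U^2T)^{\frac\beta{1+\beta}}.
\]
For $m=r=1$ this reads $W_T\sim3(Y^4U^2T/4)^{1/3}$.

\subsection{Sharp Bounds for Clipped Regression}

Let $\Loss^\RR$ be the loss of clipped on-line ridge regression. For the
linear kernel on $\R^n$ and $\|x_t\|\le B$ it is shown in \cite{AW} and
\cite{ZK} that $\Loss^\RR-M_a\le4Y^2n\ln(1+TB^2/(an))$. This bound is
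attained up to an additive term that is bounded in $T$.

\begin{corollary}
\label{cor_clipped}
Let $a,B,Y>0$ and let the outcomes be restricted to $[-Y,Y]$.
\begin{enumerate}
\item For the linear kernel on $\R^n$ and every $T$ there is a sample
with $\|x_t\|\le B$ such that
\[
\Loss^\RR-M_a\ge4Y^2n\left(\ln\frac{TB^2}{n(a+B^2)}-8\right).
\]
\item For every kernel and every sample,
\[
-\tfrac12Y^2\Gamma_a\le\Loss^\RR-\Loss^\AAR\le4Y^2\Gamma_a.
\]
For the linear kernel on $\R^n$ and $\|x_t\|\le B$, the infimum and the
supremum of this difference over samples of length $T$ are
$-\frac12Y^2n\ln T+O(1)$ and $4Y^2n\ln T+O(1)$ as $T\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Throughout the proof $w=0$. By rescaling, which replaces $a$ by $a/B^2$,
we may assume $B=Y=1$. The idea is that many short signals can move the
regression coefficient while adding little to $A_t$.

Start with one coordinate. Let $(\vartheta,y^*)$ be either $(1,-1)$ or
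$(1/2,1)$. Put $r=b_t-\vartheta A_t$, so that the regression coefficient
is $b_t/A_t=\vartheta+r/A_t$. An example $(x,y)$ adds
$x(y-\vartheta x)$ to $r$. Given the current value of $r$, a {\em reset}
of length $k\ge4|r|$ consists of $k$ copies of the example
\[
x=2|r|/k\le1/2,\qquad y=\vartheta x-\tfrac12\sign r\in[-1,1].
\]
It takes $r$ monotonically to 0 and adds $4r^2/k$ to $A_t$.

Initially $r=-a\vartheta$. Make a reset of length $\lceil4a\rceil$,
which adds at most $a$ to $A_t$. Then, for $j=1,\ldots,m$, give the
{\em main example} $(1,y^*)$, which makes $r=y^*-\vartheta$, and follow
it by a reset of length $\lceil8\sqrt{m/j}\,\rceil$, which adds at most
$2\sqrt{j/m}$ to $A_t$. The total length is at most $4a+1+18m$.

During the first reset the coefficient lies in $[0,\vartheta]$. From the
first main example on we have $A_t\ge1$, and the coefficient lies
between $\vartheta$ and $y^*$. Thus no prediction needs clipping. On the
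$j$th main example $\gamma_t=\vartheta$ and $h_t=1/A_t$, where
$j\le A_t\le(2a+j)(1+2\sqrt{j/m})$. Therefore
\[
\sum_{\text{main}}h_t\ge
\sum_{j=1}^m\left(\frac1{2a+j}-\frac2{\sqrt{jm}}\right)
\ge\ln\frac{2a+m+1}{2a+1}-4.
\]

Let $m$ be the largest integer with $n(4a+1+18m)\le T$. If $m<1$, the
bound in Part~1 is negative and the zero sample will do. Otherwise run
the construction along each of the $n$ coordinate axes in turn and fill
the remaining steps with $(0,0)$. The matrices $A_t$ are diagonal, so
the coordinates do not interact. Since $T/n\le19(2a+m+1)$ and
$\ln38<4$,
\begin{equation}
\label{eq_main_examples}
\sum_{\text{main}}h_t\ge n\left(\ln\frac T{n(a+1)}-8\right).
\end{equation}
By (\ref{eq_identity}), $\Loss^\RR-M_a=\sum_th_t(\gamma_t-y_t)^2$ on
this sample. For $(\vartheta,y^*)=(1,-1)$ each main example contributes
$4h_t$, and Part~1 follows.

Let us prove Part~2. For any kernel $p_t=(1-h_t)\gamma_t$, and hence
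$\bar p_t=(1-h)\bar\gamma_t$ for some $h\in[0,h_t]$; without clipping we
may take $h=h_t$. The difference of the losses on step $t$ is
\begin{equation}
\label{eq_difference}
(\bar\gamma_t-y_t)^2-(\bar p_t-y_t)^2
=h\bar\gamma_t\bigl((2-h)\bar\gamma_t-2y_t\bigr).
\end{equation}
It is at most $4h$ and at least $-h/(2-h)\ge\frac12\ln(1-h)$. Summing
over $t$ gives both inequalities.

In the linear case $\sum_th_t\le\Gamma_a\le n\ln(1+T/a)$. By
(\ref{eq_main_examples}), on our samples the sum of $h_t$ is
$n\ln T+O(1)$ over the main examples and $O(1)$ over the others. On the
$j$th main example of a coordinate (\ref{eq_difference}) equals
$2\vartheta(\vartheta-y^*)h_t-\vartheta^2h_t^2$, where $h_t\le1/j$. The
coefficient $2\vartheta(\vartheta-y^*)$ is $4$ for one choice of
$(\vartheta,y^*)$ and $-1/2$ for the other.
\end{proof}

\section{A Proof of the Identity and the Upper Bounds}
\label{sect_proof}

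\subsection{The Identity}

We have $A_t=A_{t-1}+(1-w_t)\phi_t\phi_t'$ and
$1-(1-w_t)h_t=(1-w_t)\rho_t$. Formulae (\ref{eq_update}) with
$\psi=\sqrt{1-w_t}\,\phi_t$ show that $\rho_t>0$, $p_t=\rho_t\gamma_t$,
and
\[
A_{t-1}^{-1}-A_t^{-1}=A_t^{-1}\phi_t\phi_t'A_t^{-1}/\rho_t.
\]
Since $b_t=b_{t-1}+y_t\phi_t$, it follows that
\[
b_t'A_t^{-1}b_t-b_{t-1}'A_{t-1}^{-1}b_{t-1}
=2y_tp_t+h_ty_t^2-p_t^2/\rho_t.
\]
Sum this over $t$ and use $b_0=0$, $A_T=aI+S$, and (\ref{eq_M}):
\[
M_a=\sum_{t=1}^T\bigl((1-h_t)y_t^2-2y_tp_t+p_t^2/\rho_t\bigr).
\]
The summand equals both $\rho_t(\gamma_t-y_t)^2-q_ty_t^2$ and
$(p_t-y_t)^2-h_ty_t^2-(1-1/\rho_t)p_t^2$. This proves
Theorem~\ref{th_identity}.

\subsection{Clipping}

Let $r_t=(|p_t|-Y)_+$. If $\rho_t>1$, the Cauchy--Schwarz inequality
gives
\[
p_t^2\le(Y+r_t)^2\le\rho_tY^2+\frac{\rho_t}{\rho_t-1}r_t^2.
\]
Hence $(1-1/\rho_t)p_t^2-r_t^2\le(\rho_t-1)_+Y^2$, and this inequality
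is trivial for $\rho_t\le1$. Combining it with (\ref{eq_clip}) and
(\ref{eq_identity_p}), we get
\[
\sum_{t=1}^T(\bar p_t-y_t)^2\le M_a+Y^2\sum_{t=1}^T\max(h_t,q_t).
\]
As $A_t\succeq\phi_t\phi_t'$, we have $h_t\le1$ and so
$w_th_t\le q_t$. By (\ref{eq_update}),
\[
\max(h_t,q_t)\le(1-w_t)h_t+q_t\le\ln\frac{\det A_t}{\det A_{t-1}}+q_t.
\]
The right-hand sides add up to the expression minimised in (\ref{eq_J}).
This proves the upper bounds in Theorem~\ref{th_main}.

\section{Random Outcomes and a Proof of the Lower Bounds}
\label{sect_lower}

By homogeneity we may assume $Y=1$. For a positive-definite $n\times n$
matrix $R$ let $V[R]$ be defined as $V_a$, with $M_a$ replaced by
\[
\min_{\theta\in\R^n}\left(\sum_{t=1}^T(\theta'\phi_t-y_t)^2
+\theta'R\theta\right).
\]
Increasing $R$ can only decrease $V[R]$, and $V_a\ge V[R]$ whenever
$R\succeq aI$. Replacing $\phi_t$ by $R^{-1/2}\phi_t$ and $R$ by $I$
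changes none of $V[R]$, $\phi_t'R^{-1}\phi_t$, and $\det(I+R^{-1}S)$.

\subsection{Probabilistic Construction}

We draw outcomes $\pm1$ whose conditional mean is a linear prediction, a
device familiar from \cite{TW,BKMTW}. This is impossible when the
prediction leaves $[-1,1]$, which is what the condition in \cite{BKMTW}
rules out. We allow this event and bound its cost.

\begin{lemma}
\label{lem_random}
If $\sigma_t^2:=\phi_t'R^{-1}\phi_t\le\delta\le1$ for all $t$, then
\[
V[R]\ge(1-2\delta)\ln\det(I+R^{-1}S)
-4\sum_{t=1}^T\sigma_t^4e^{-1/(2\sigma_t^2)},
\]
where the terms with $\sigma_t=0$ are taken to be 0.
\end{lemma}

\begin{proof}
We may assume $R=I$. Run ridge regression ($a=1$, $w=0$) on auxiliary
random outcomes $z_t$. Let
$\theta_t=A_t^{-1}\sum_{s\le t}z_s\phi_s$ and
$\gamma_t=\theta_{t-1}'\phi_t$. Given the past, define $z_t$ and the
true outcome $y_t$ as follows.
\begin{itemize}
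\item If $|\gamma_t|\le1$, let $z_t=y_t=\pm1$ with the probabilities
$(1\pm\gamma_t)/2$.
\item If $|\gamma_t|>1$, let $z_t=\gamma_t$ and $y_t=\sign\gamma_t$.
\end{itemize}
The errors $e_t=z_t-\gamma_t$ are martingale differences. Given the
past, $e_t$ lies in an interval of length 2, and both $e_t$ and $y_t$
have the variance $(1-\gamma_t^2)_+$. The discrepancy $r_t=z_t-y_t$ is
determined by the past, and $|r_t|=(|\gamma_t|-1)_+$.

The expected square loss of any prediction is at least the conditional
variance of the outcome. So every learner has
$\E\Loss\ge\sum_t\E e_t^2$.

We compare the learner with $\theta_T$. We have
$\theta_t=\theta_{t-1}+e_tv_t$, where the vectors $v_t=A_t^{-1}\phi_t$
are not random, and so $\theta_t$ is a martingale. Given the first $t-1$
steps, $\theta_T'\phi_t-z_t$ has the mean $\gamma_t-\gamma_t=0$.
Therefore
\[
\E(\theta_T'\phi_t-y_t)^2=\E(\theta_T'\phi_t-z_t)^2+\E r_t^2.
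\]
Identity (\ref{eq_identity}) for the outcomes $z_t$ says that
\[
\sum_t(\theta_T'\phi_t-z_t)^2+\|\theta_T\|^2=\sum_t(1-h_t)e_t^2.
\]
The worst-case regret is at least the expected regret, whence
\begin{equation}
\label{eq_expected}
V[I]\ge\sum_{t=1}^Th_t\,\E e_t^2-\sum_{t=1}^T\E r_t^2.
\end{equation}

By (\ref{eq_update}), $v_sv_s'\preceq A_{s-1}^{-1}-A_s^{-1}$, and thus
$\sum_sv_sv_s'\preceq I$. In the representation
$\gamma_t=\sum_{s<t}(v_s'\phi_t)e_s$ the squares of the coefficients
therefore add up to at most $\sigma_t^2$. It follows that
$\E\gamma_t^2\le\delta$ and $\E e_t^2\ge1-\delta$. Put
$u_t=\phi_t'A_{t-1}^{-1}\phi_t\le\delta$. Then
$h_t=u_t/(1+u_t)\ge(1-\delta)\ln(1+u_t)$ and
$\sum_t\ln(1+u_t)=\ln\det(I+S)$. The first sum in (\ref{eq_expected}) is
thus at least $(1-2\delta)\ln\det(I+S)$.

If $\sigma_t=0$, then $r_t=0$. Otherwise the Hoeffding--Azuma inequality
applied to the same representation gives
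$\Pr(|\gamma_t|>v)\le2e^{-v^2/(2\sigma_t^2)}$ for $v>0$. Using
$(1+v)^2\ge1+2v$, we get
\begin{align*}
\E r_t^2&=\int_0^\infty2v\Pr(|\gamma_t|>1+v)\,dv\\
&\le4e^{-1/(2\sigma_t^2)}\int_0^\infty ve^{-v/\sigma_t^2}\,dv
=4\sigma_t^4e^{-1/(2\sigma_t^2)}.\qedhere
\end{align*}
\end{proof}

\subsection{Dealing with Long Sequences}

The error term in Lemma~\ref{lem_random} may grow linearly in $T$. To
remove it we take a small power of $I+S$ as the regulariser. This costs
a small fraction of the log-determinant and makes the error term a
fraction of the effective dimension.

\begin{lemma}
\label{lem_power}
If $\phi_t'R^{-1}\phi_t\le\delta$ for all $t$, then
$V[R]\ge(1-5\delta)\ln\det(I+R^{-1}S)$.
\end{lemma}

\begin{proof}
We may assume $R=I$ and, since $V[R]\ge0$, that $0<\delta\le1/5$. Put
\[
\widetilde R=(I+S)^{2\delta}\succeq I,\qquad
\sigma_t^2=\phi_t'\widetilde R^{-1}\phi_t\le\delta,\qquad
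\ell_t=\phi_t'(I+S)^{-1}\phi_t,
\]
and $\Gamma=\ln\det(I+S)$. Note that
$\sum_t\ell_t=\tr(S(I+S)^{-1})\le\Gamma$. H\"older's inequality in an
eigenbasis of $S$ gives
\[
\sigma_t^2\le\bigl(\|\phi_t\|^2\bigr)^{1-2\delta}\ell_t^{2\delta}
\le\delta(\ell_t/\delta)^{2\delta}.
\]
For $\sigma_t>0$ apply the inequality $e^{-1/z}\le z/e$, valid for all
$z>0$, to $z=\sigma_t^2/\delta$ and raise it to the power $1/(2\delta)$.
We get $e^{-1/(2\sigma_t^2)}\le e^{-1/(2\delta)}\ell_t/\delta$, and so
\[
4\sum_t\sigma_t^4e^{-1/(2\sigma_t^2)}
\le4e^{-5/2}\delta\sum_t\ell_t\le\delta\Gamma.
\]
On the other hand,
\[
\ln\det(I+\widetilde R^{-1}S)=\ln\det(\widetilde R+S)-2\delta\Gamma
\ge(1-2\delta)\Gamma.
\]
Lemma~\ref{lem_random} now yields
$V[I]\ge V[\widetilde R]\ge((1-2\delta)^2-\delta)\Gamma
\ge(1-5\delta)\Gamma$.
\end{proof}

Taking $R=aI$ and $\delta=c^2/a$ proves Part~2 of Theorem~\ref{th_main}.

\subsection{The Optimal Weights}

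The optimal weights make every signal short in the norm defined by
$A_0^{-1}$, and this lets us apply Lemma~\ref{lem_power} without any
assumptions. The argument resembles the equivalence theorem of optimal
design \cite{KW}.

Let $w$ attain the minimum in (\ref{eq_J}). Put
$S_w=\sum_tw_t\phi_t\phi_t'$, so that $A_0=aI+S_w$, and let
$\sigma_t^2=\phi_t'A_0^{-1}\phi_t$. The derivative of the objective in
$w_t$ is $(1-w_t)^{-2}-\sigma_t^2$. The admissible weights form a
relatively open subset of $[0,1)^T$, and therefore
\begin{equation}
\label{eq_KKT}
\sigma_t^2\le(1-w_t)^{-2},\quad\text{with equality if }w_t>0.
\end{equation}
Since $A_0\succeq w_t\phi_t\phi_t'$, we have $w_t\sigma_t^2\le1$.
Together with (\ref{eq_KKT}) this gives $w_t\le(1-w_t)^2$. Hence
$w_t<2/5$ and $\sigma_t^2<3$ for all $t$.

Put $\Lambda=\ln\det(I+A_0^{-1}S)$ and
$N=\tr(A_0^{-1}S_w)=\sum_tw_t\sigma_t^2$. We have
$aI+S\preceq A_0+S$, and $q_t\le w_t\sigma_t^2$ by (\ref{eq_KKT}). Thus
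\begin{equation}
\label{eq_J_upper}
J_a\le\Lambda+N.
\end{equation}
We need two bounds on $N$. The eigenvalues $\nu_i$ of $A_0^{-1}S_w$ lie
in $[0,1]$ and $S\succeq\frac52S_w$, so
\[
\Lambda\ge\sum_i\ln\left(1+\tfrac52\nu_i\right)\ge\sum_i\nu_i=N.
\]
Also $A_0\preceq aI+S$, so
\[
N=n-a\tr A_0^{-1}\le n-a\tr(aI+S)^{-1}=D_a.
\]

Let $\lambda_i$ be the eigenvalues of $A_0^{-1}S$. For $\tau\ge15$,
Lemma~\ref{lem_power} with $R=\tau A_0\succeq aI$ and $\delta=3/\tau$
gives
\begin{equation}
\label{eq_tau}
V_a\ge\left(1-\frac{15}\tau\right)
\sum_i\ln\left(1+\frac{\lambda_i}\tau\right).
\end{equation}
By concavity, $\ln(1+\lambda/\tau)\ge\tau^{-1}\ln(1+\lambda)$. Taking
$\tau=30$, we get $V_a\ge\Lambda/60\ge J_a/120$, which completes Part~1.

The function $\ln(1+\lambda/\tau)$ is convex in $\ln\tau$, and so it is
at least $\ln(1+\lambda)-\frac\lambda{1+\lambda}\ln\tau$. Moreover,
$\sum_i\lambda_i/(1+\lambda_i)=\tr(S(A_0+S)^{-1})\le D_a$. By
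(\ref{eq_J_upper}), the sum in (\ref{eq_tau}) is at least
$J_a-D_a-D_a\ln\tau$. Hence
\[
V_a\ge J_a-D_a-D_a\ln\tau-15J_a/\tau,
\]
and $\tau=15+J_a/D_a$ gives Part~3. Theorem~\ref{th_main} is proved.

\section*{Appendix A. A Lemma about Log-Determinants}

The facts below are standard; the use of Jensen's inequality is as in
the lower bounds on learning curves of Gaussian processes \cite{OV}. We
prove them in the form needed for Corollary~\ref{cor_ball}.

\begin{lemma}
\label{lem_design}
Let $\Kcal(x,x)\le c^2$ on $X$ and let $G$ be given by (\ref{eq_G}).
\begin{enumerate}
\item We have $(1-c^2/a)G(a)\le\sup_{\x\in X^T}\Gamma_a(\x)\le G(a)$.
\item The function $G$ is finite, non-increasing, and differentiable on
$(0,\infty)$. If $g=-dG/da$, then $ag(a)$ is non-increasing and
$a^2g(a)$ is non-decreasing.
\end{enumerate}
\end{lemma}

\begin{proof}
Taking the empirical measure of $\x$ for $\nu$ gives
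$\Gamma_a(\x)\le G(a)$. Conversely, draw $x_1,\ldots,x_T$ independently
from $\nu$ and work in the span of $\phi(x)$ over the support of $\nu$.
Let $w=0$ and $u_t=\phi_t'A_{t-1}^{-1}\phi_t\le c^2/a$. Then
$\Gamma_a=\sum_t\ln(1+u_t)\ge(1-c^2/a)_+\sum_tu_t$. Matrix inversion is
convex on positive-definite matrices, so
\[
\E u_t=\tr\bigl(\Sigma_\nu\,\E A_{t-1}^{-1}\bigr)
\ge\tr\bigl(\Sigma_\nu(aI+(t-1)\Sigma_\nu)^{-1}\bigr).
\]
For each eigenvalue $\lambda$ of $\Sigma_\nu$ we have
$\sum_{t=1}^T\lambda/(a+(t-1)\lambda)\ge\ln(1+T\lambda/a)$. Part~1
follows.

Clearly, $G$ is non-increasing and $G(a)\le Tc^2/a$. It is convex in
$\ln a$ as a supremum of functions convex in $\ln a$. It is also concave
in $z=1/a$. Indeed, $\ln\det$ is concave, and for
$z=\alpha z_1+(1-\alpha)z_2$ we have
$\alpha z_1\Sigma_{\nu_1}+(1-\alpha)z_2\Sigma_{\nu_2}=z\Sigma_\nu$ for a
mixture $\nu$ of $\nu_1$ and $\nu_2$. By the first property the left
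derivative of $G$ is at most its right derivative, and by the second it
is at least the right derivative. So $G$ is differentiable. Its
derivatives in $\ln a$ and in $1/a$ are $-ag(a)$ and $a^2g(a)$,
respectively, which gives the two monotonicity statements.
\end{proof}

\begin{thebibliography}{BKM+15}

\bibitem[AW01]{AW}
K.~S. Azoury and M.~K. Warmuth.
Relative loss bounds for on-line density estimation with the exponential
family of distributions.
{\em Machine Learning}, 43:211--246, 2001.

\bibitem[BHW21]{BHW}
D.~Baby, H.~Hasson, and Y.~Wang.
Dynamic regret for strongly adaptive methods and optimality of online
KRR. arXiv:2111.11550, 2021.

\bibitem[BKM+15]{BKMTW}
P.~L. Bartlett, W.~M. Koolen, A.~Malek, E.~Takimoto, and M.~K. Warmuth.
Minimax fixed-design linear regression.
In {\em Proceedings of COLT}, pages 226--239, 2015.

\bibitem[CQRZ26]{CQRZ}
F.~Chen, J.~Qian, A.~Rakhlin, and N.~Zhivotovskiy.
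Self-normalized martingales and uniform regret bounds for linear
regression. arXiv:2605.01628, 2026.

\bibitem[GGHS19]{GGHS}
P.~Gaillard, S.~Gerchinovitz, M.~Huard, and G.~Stoltz.
Uniform regret bounds over $\R^d$ for the sequential linear regression
problem with the square loss. In {\em Proceedings of ALT}, 2019.

\bibitem[GKV04]{GKV}
A.~Gammerman, Y.~Kalnishkan, and V.~Vovk.
On-line prediction with kernels and the complexity approximation
principle. In {\em Proceedings of UAI}, pages 170--176, 2004.

\bibitem[JGR19]{JGR}
R.~J\'ez\'equel, P.~Gaillard, and A.~Rudi.
Efficient online learning with kernels for adversarial large scale
problems. arXiv:1902.09917, 2019.

\bibitem[KW60]{KW}
J.~Kiefer and J.~Wolfowitz.
The equivalence of two extremum problems.
{\em Canadian Journal of Mathematics}, 12:363--366, 1960.

\bibitem[Mou23]{Mourtada}
J.~Mourtada.
Universal coding, intrinsic volumes, and metric complexity.
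arXiv:2303.07279, 2023.

\bibitem[OV99]{OV}
M.~Opper and F.~Vivarelli.
General bounds on Bayes errors for regression with Gaussian processes.
In {\em Advances in Neural Information Processing Systems 11}, 1999.

\bibitem[QRZ24]{QRZ}
J.~Qian, A.~Rakhlin, and N.~Zhivotovskiy.
Refined risk bounds for unbounded losses via transductive priors.
arXiv:2410.21621, 2024.

\bibitem[RS14]{RS}
A.~Rakhlin and K.~Sridharan.
Online nonparametric regression. arXiv:1402.2594, 2014.

\bibitem[TW00]{TW}
E.~Takimoto and M.~K. Warmuth.
The minimax strategy for Gaussian density estimation.
In {\em Proceedings of COLT}, 2000.

\bibitem[Vov01]{Vovk}
V.~Vovk.
Competitive on-line statistics.
{\em International Statistical Review}, 69:213--248, 2001.

\bibitem[Vov05]{VovkRKHS}
V.~Vovk.
On-line regression competitive with reproducing kernel Hilbert spaces.
arXiv:cs/0511058, 2005.

\bibitem[ZGGR21]{ZGGR}
O.~Zadorozhnyi, P.~Gaillard, S.~Gerchinovitz, and A.~Rudi.
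Online nonparametric regression with Sobolev kernels.
arXiv preprint, 2021.

\bibitem[ZK11]{ZK}
F.~Zhdanov and Y.~Kalnishkan.
An identity for kernel ridge regression. arXiv:1112.1390, 2011.

\end{thebibliography}

\end{document}
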